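\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Jac}{\mathrm{Jac}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Noise Thresholds for Blind Inverse Problems\\
\large Non-Asymptotic Recovery in Morse--Bott Landscapes and Basin Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Pauwels and Weiss proved that, for a Morse--Bott image potential and
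under three transversality conditions, the ground truth of a blind inverse
problem is a stable local minimizer of the negative log-posterior. Their result
requires the image to be a critical point of the potential and the noise to lie
in an unspecified neighborhood of zero. We prove a non-asymptotic theorem that
contains this guarantee and removes both restrictions. Consider $M$
measurements, Gaussian noise of level $\sigma$, $P$ operator parameters, and a
prior of width $\tau$ around a $d$-dimensional manifold. With high probability,
the posterior has exactly one critical point near the ground truth whenever
$\tau^2\sqrt M\lesssim\sigma\lesssim(d+P)^{-1/2}$ and $\tau^2M\lesssim1$.
Gradient descent finds it from a distance of order $\min(1,\sigma/\tau)$. The
constants depend only on conditioning and derivative bounds, and neither these
three inequalities nor this radius can be improved in general. For narrow
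priors we also compute the landscape when $\tau^2M$ is of order one. The noise
adds a deterministic trace term, which in deconvolution can drive the kernel to
the Dirac mass. Canceling this term restores local recovery.
\end{abstract}

\section{Introduction}

In a blind inverse problem, an image $x^\circ\in\R^N$ and the parameter
$\bar\theta\in\R^P$ of a linear operator $A(\theta)\in\R^{M\times N}$ are both
to be estimated from
\begin{equation}\label{eq:model}
y=A(\bar\theta)x^\circ+b .
\end{equation}
With noise $b\sim\mathcal N(0,\sigma^2\Id)$, an image prior $e^{-q}$ and a flat
prior on $\theta$, the joint maximum a posteriori (MAP) approach minimizes
\begin{equation}\label{eq:L}
L(z;y)=\frac{1}{2\sigma^2}\|A(\theta)x-y\|^2+q(x),\qquad z=(x,\theta).
\end{equation}
In deconvolution, the global minimizer is often the useless no-blur solution
\cite{levin,benichoux}, so guarantees have to concern local minimizers.

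Nguyen, Pauwels and Weiss \cite[Theorem 3.4 and Corollary 3.5]{npw} gave such a
guarantee. Let $\bar x$ be a second-order critical point of $q$, that is,
$\nabla q(\bar x)=0$ and $\nabla^2q(\bar x)\succeq0$. Assume that $q$ is
\emph{Morse--Bott} at $\bar x$: its critical set is locally a smooth manifold
$\M$, and $\ker\nabla^2q(\bar x)$ is the tangent space $T=T_{\bar x}\M$. Write
$\bar z=(\bar x,\bar\theta)$, $\bar y=A(\bar\theta)\bar x$, and let $J$ be the
Jacobian of $\theta\mapsto A(\theta)\bar x$ at $\bar\theta$. They show that
$\bar H=\nabla^2L(\bar z;\bar y)$ is positive definite exactly when
\begin{equation}\label{eq:three}
T\cap\ker A(\bar\theta)=\{0\},\qquad \ker J=\{0\},\qquad
A(\bar\theta)T\cap\operatorname{Im}J=\{0\}.
\end{equation}
The implicit function theorem then provides a locally unique minimizer, of class
$\mathcal C^1$ in $y$, for $y$ close enough to $\bar y$.

This leaves open whether data generated by the Bayesian model are covered. The
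neighborhood of $\bar y$ depends on $\sigma$, while
$\|b\|\approx\sigma\sqrt M$. Moreover, an image drawn from the prior does not
lie on $\M$. The experiments of \cite[Section 5.3]{npw} show the recovery basin
disappearing as the noise grows, which led its authors to suggest that a
critical noise threshold exists.

Quantitative results are available in other settings. Optimal rates are known
for blind deconvolution over random subspaces \cite{cfwy}, and landscape
guarantees for blind demodulation with random generative networks \cite{hand}.
There the unknowns lie exactly in a low-dimensional model. Spokoiny
\cite{spokoiny} obtains finite-sample expansions for an unknown operator with
quadratic penalties, given a noisy observation of the operator. Recent local
results for learned priors \cite{jin,liang} assume that the operator is known.
We are not aware of a noise threshold for \eqref{eq:L} with a general
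Morse--Bott potential and a deterministic operator family.

\paragraph{Contributions}
We ask: \emph{at which noise levels does the recovery basin exist, how wide is
it, and how does it disappear?} Let $d=\dim\M$, and let $\tau^{-2}$ be the
curvature of $q$ across $\M$.
\begin{itemize}
\item We prove a \emph{non-asymptotic recovery theorem}
(Theorem~\ref{thm:main}) that contains the guarantee of \cite{npw}. The image
may lie off the manifold, and $q$ need only be approximately Morse--Bott. The
theorem gives the admissible noise, the error, the basin of gradient descent,
and the remainder of the first-order expansion.
\item For Gaussian noise we obtain the \emph{recovery window}
\begin{equation}\label{eq:window}
\tau^2\sqrt M\ \lesssim\ \sigma\ \lesssim\ (d+P)^{-1/2},\qquad \tau^2M\lesssim1
\end{equation}
(Corollary~\ref{cor:gauss}). By comparison, a guarantee on a bounded
neighborhood of $\bar y$ requires $\sigma\lesssim M^{-1/2}$.
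\item We compute the \emph{effective landscape} of narrow priors when $\tau^2M$
is of order one (Theorem~\ref{thm:eff}). We derive a correction that prevents
the collapse, and give the exact critical noise level in a deconvolution model.
\item We show that each inequality in \eqref{eq:window} and the radius of the
basin are \emph{optimal} up to constants
(Propositions~\ref{prop:collapse} and~\ref{prop:sharp}).
\end{itemize}

\section{A Quantitative Morse--Bott Landscape}

Let $\M$ be a smooth $d$-dimensional manifold through $\bar x$, with tangent
space $T$ at $\bar x$, and let $k=d+P\ge1$. Locally, $\M$ is the graph of a map
$\phi:T\to T^\perp$ with $\phi(0)=0$ and $D\phi(0)=0$. We use the coordinates
\[
x=\bar x+s+\phi(s)+n\quad(s\in T,\ n\in T^\perp),\qquad
u=(s,\theta-\bar\theta)\in\R^k,\qquad w=(u,n),
\]
and write $z=\Psi(w)$. We identify $w$ with $(s+n,\theta-\bar\theta)$, so that
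$D\Psi(0)=\Id$. A direction is written $v=(v_u,v_n)$ with $v_u=(v_s,v_\theta)$.
Set $W_r=\{\|u\|\le r,\ \|n\|\le r\}$, $U_r=\Psi(W_r)$ and
\[
f(u)=A(\theta)\bigl(\bar x+s+\phi(s)\bigr),\qquad Q(s,n)=q(x)-q(\bar x).
\]
Linear and multilinear maps carry their operator norms.

\begin{assumption}[Geometry]\label{ass}
The map $A$ is $\mathcal C^2$, and there are $K\ge1$ and $R\in(0,1]$ such that
$D^2\phi$, $Df$, $D^2f$, $A$, $DA$ and $D^2A$ have norm at most $K$ for
$\|u\|\le R$. Moreover, $\|Df(0)v_u\|\ge\|v_u\|/K$ for all $v_u$.
\end{assumption}

Since $Df(0)v_u=A(\bar\theta)v_s+Jv_\theta$, such constants exist if and only
if \eqref{eq:three} holds. Assumption~\ref{ass} is in force from
Section~\ref{sec:rec} on. \emph{The constants $c,C>0$, and those implicit in
$\lesssim$ and $O(\cdot)$, depend only on $K$.} In particular they do not
depend on $N,M,d,P,\sigma$ or $\tau$.

\begin{definition}[Valley potential]\label{def:valley}
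A $\mathcal C^2$ potential $q$ is a \emph{valley} along $\M$ of width $\tau>0$,
with defects $\gamma,\omega\ge0$, if on $W_R$
\begin{gather}
\nabla^2Q(s,n)[v,v]\ \ge\ \tau^{-2}\bigl(\|v_n\|^2-K\|n\|^2\|v_s\|^2\bigr)
-\omega\|v_s\|^2,\label{eq:V1}\\
\nabla^2_{nn}Q(s,n)\preceq K\tau^{-2}\Id,\qquad
\|\nabla Q(s,0)\|\le\gamma.\label{eq:V2}
\end{gather}
The valley is \emph{regular} if $\gamma=\omega=0$, $q$ is $\mathcal C^4$, and
$\|D^3Q\|,\|D^4Q\|\le K\tau^{-2}$ on $W_R$.
\end{definition}

The defects allow $q$ to vary along $\M$, as it does when some images of $\M$
are more likely than others. The definition covers the potentials of
\cite{npw}. It also covers exact diffusion potentials of smooth densities on a
manifold, which need not be Morse--Bott along that manifold.

\begin{proposition}[Examples of valleys]\label{prop:ex}
In (i) and (ii), let $q_0$ be Morse--Bott at a second-order critical point
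$\bar x$, with critical manifold $\M$.
\begin{enumerate}
\item[(i)] If $q_0$ is $\mathcal C^2$, there are $K$ and $\tau$ such that, for
every $\omega>0$ and all small enough $R$, $q_0$ is a valley with $\gamma=0$.
\item[(ii)] If $q_0$ is $\mathcal C^4$, there are $K,R,c_0$ such that
$q_0/\tau_0^2$ is a regular valley of width $c_0\tau_0$ for every $\tau_0>0$.
If the first two derivatives of $q_1$ are bounded independently of $\tau_0$,
then for small $\tau_0$ the potential $q_0/\tau_0^2+q_1$ is a valley of the
same width, with defects independent of $\tau_0$.
\item[(iii)] Let $\pi$ have a smooth positive density on a compact smooth
manifold $\M$ without boundary. Near $\bar x\in\M$ and for small $\tau_0$, the
potential $-\log(\pi*\mathcal N(0,\tau_0^2\Id))$ has the form in (ii), with
$q_0=\frac12\operatorname{dist}(\cdot,\M)^2$.
\end{enumerate}
\end{proposition}

Part (iii) is an instance of Laplace's method. Finer expansions can be found in
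\cite{lshh,cly}.

\section{Recovery Guarantees at Finite Noise Levels}\label{sec:rec}

\subsection{Deterministic noise}

Let the true image be $x^\circ=\bar x+n^\circ$ with $n^\circ\in T^\perp$, and
put $z^\circ=(x^\circ,\bar\theta)$. Every image near $\M$ has this form, with
$\bar x$ its nearest point on $\M$. We measure the noise along the model by
\[
[b]=\sup_{\|u\|\le R}\ \max_{j=1,2}\ \bigl\|\langle b,D^jf(u)\rangle\bigr\|
\ \le\ K\|b\|,
\]
and the total perturbation by
\begin{equation}\label{eq:eps}
\varepsilon=[b]+\frac{\tau}{\sigma}\|b\|+\|n^\circ\|+(\sigma^2+\tau^2)\gamma .
\end{equation}

\begin{theorem}[Non-asymptotic recovery]\label{thm:main}
There are $c,C>0$, depending only on $K$, with the following property. Let $q$
be a valley with $(\sigma^2+\tau^2)\omega\le c$, let $0<r\le\min(R,c)$, and let
$y$ be given by \eqref{eq:model} with $\varepsilon<cr$.
\begin{enumerate}
\item \emph{Existence.} Every minimizer $\hat z$ of $L(\cdot;y)$ over $U_r$ is
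an interior point, and $\|\hat z-z^\circ\|\le C\varepsilon$.
\end{enumerate}
If in addition $r\le c\,\sigma/\tau$, the following also hold.
\begin{enumerate}\setcounter{enumi}{1}
\item \emph{Uniqueness.} The point $\hat z$ is the only critical point of
$L(\cdot;y)$ in $U_r$. It is a $\mathcal C^1$ function of $y$, and
$\nabla^2L(\hat z;y)\succeq c\,(\sigma^2+\tau^2)^{-1}\Id$.
\item \emph{Basin of attraction.} Let $\|z_0-\bar z\|\le r/10$ and
$0<\alpha\le1/\sup_{U_r}\|\nabla^2L\|$. The iterates
$z_{j+1}=z_j-\alpha\nabla L(z_j;y)$ stay in $U_r$ and converge to $\hat z$, with
\[
L(z_j;y)-L(\hat z;y)\le\Bigl(1-\frac{c\alpha}{\sigma^2+\tau^2}\Bigr)^{j}
\bigl(L(z_0;y)-L(\hat z;y)\bigr).
\]
\item \emph{Expansion.} If the valley is regular, then with
$\Jac=\sigma^{-2}\bar H^{-1}\bigl(A(\bar\theta)\ \ J\bigr)^T$,
\[
\|\hat z-\bar z-\Jac\,(y-\bar y)\|\le C\max(1,\tau/\sigma)\,\varepsilon^2 .
\]
\end{enumerate}
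\end{theorem}

The proof is in Appendix~\ref{app:main}. The difficulty is that $L$ need not be
convex on $U_r$, even in the coordinates $w$, because the negative term of
\eqref{eq:V1} is unbounded as $\tau\to0$. We show instead that, in these
coordinates, $L$ is strongly convex along each segment issued from the
minimizer.

\begin{remark}[The qualitative theorem as a special case]
Under the hypotheses of \cite{npw}, fix $\sigma$ and apply
Proposition~\ref{prop:ex}(i) with $\omega$ small. Take $n^\circ=0$. For $b=0$,
items 1 and 2 give $\hat z=\bar z$ and $\bar H\succ0$. For small $b$ they give
the unique $\mathcal C^1$ branch of \cite[Corollary 3.5]{npw}, whose derivative
at $\bar y$ is the matrix $\Jac$ computed there.
\end{remark}

\subsection{Gaussian noise}

\begin{corollary}[Recovery window]\label{cor:gauss}
Let $q$ be a valley with $(\sigma^2+\tau^2)\omega\le c$, and assume
$\|D^3f\|\le K$ for $\|u\|\le R$. Let $b\sim\mathcal N(0,\sigma^2\Id)$,
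$t\ge1$, and suppose that
\[
\eta:=\sigma\sqrt{k+t}+\tau\sqrt{M+t}+\|n^\circ\|+(\sigma^2+\tau^2)\gamma
\ \le\ c\min(R,\sigma/\tau).
\]
With probability at least $1-4e^{-t}$, we have $\varepsilon\le C\eta$, and
Theorem~\ref{thm:main} applies in full with a radius $r$ of order
$\min(R,\sigma/\tau)$. If the valley is regular and $n^\circ=0$, then on the
same event
\begin{equation}\label{eq:theta}
\|\hat\theta-\bar\theta\|\lesssim(\sigma+\tau)\sqrt{P+t}
+\max(1,\tau/\sigma)\,\eta^2 .
\end{equation}
\end{corollary}

\subsection{Interpretation of the conditions}

Take $R$ and $t$ of order one, negligible defects, and
$\|n^\circ\|\lesssim\tau\sqrt M$. Since $k\le M$, the condition on $\eta$ is
then equivalent to \eqref{eq:window}. The norm of the noise can be as large as
$c\sqrt{M/k}$, because it enters \eqref{eq:eps} with the weight $\tau/\sigma$.

\begin{remark}[Images drawn from the prior]
A sample of the prior in Proposition~\ref{prop:ex}(iii) lies within
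$\tau_0(\sqrt N+\sqrt{2t})$ of $\M$ with probability at least $1-e^{-t}$. If
the assumptions hold along $\M$ with common constants, the first part of
Corollary~\ref{cor:gauss} applies to this sample, with $\|n^\circ\|$ replaced
by that bound.
\end{remark}

\begin{remark}[Width of the basin]
In \cite[Remark 3.7]{npw} the basin is estimated by
$\lambda_{\min}(\bar H)/L_H$, where $L_H$ is a Lipschitz constant of
$\nabla^2L$. With $\lambda_{\min}(\bar H)\asymp(\sigma^2+\tau^2)^{-1}$ and
$L_H\asymp\sigma^{-2}+\tau^{-2}$, this gives
$\min(\sigma^2/\tau^2,\tau^2/\sigma^2)$. Our radius $\min(1,\sigma/\tau)$ is
larger in both regimes and does not shrink as the prior narrows. The hypotheses
of items 1--3 involve no third derivative.
\end{remark}

\section{Basin Collapse and Optimality of the Thresholds}

\subsection{The effective landscape}

We now let $\tau^2M$ be of order one. For a regular valley, put
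$H(s)=\nabla_{nn}^2Q(s,0)$, let $A_\perp(\theta)$ be the restriction of
$A(\theta)$ to $T^\perp$, and define
\[
S(u)=A_\perp(\theta)H(s)^{-1}A_\perp(\theta)^T,\qquad
\mathcal L(u)=\tfrac12\|f(u)-\bar y\|^2-\tfrac12\Tr S(u).
\]

\begin{theorem}[Effective landscape]\label{thm:eff}
Let $q$ be a regular valley, and assume $\|D^3f\|\le K$ for $\|u\|\le R$,
$\tau^2M\le K$ and $\tau/\sigma\le cR$. Let $b\sim\mathcal N(0,\sigma^2\Id)$,
and let $x^\circ-\bar x$ be centered Gaussian with covariance at most
$\tau^2\Id$, possibly zero. For $1\le t\le M$, the following holds with
probability at least $1-7e^{-t}$. For each $\|u\|\le R$, the function
$n\mapsto\sigma^2L(\Psi(u,n);y)$ has a unique critical point $n(u)$ in
$\|n\|\le R$. It is the minimizer on this ball, $\|n(u)\|\le C\tau/\sigma$, and
the minimal value $p_y(u)$ satisfies
\[
\sup_{\|u\|\le R}\|\nabla p_y(u)-\nabla\mathcal L(u)\|\le C\Delta,\qquad
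\Delta=\sigma\sqrt{k+t}+\tau/\sigma .
\]
\end{theorem}

Thus, for $\tau\ll\sigma\ll k^{-1/2}$, the landscape is described by the
deterministic function $\mathcal L$, which does not depend on $\sigma$.

\begin{corollary}[Bias and its correction]\label{cor:eff}
The following hold on the event of Theorem~\ref{thm:eff}.
\begin{enumerate}
\item Every critical point $z=\Psi(u,n)$ of $L$ in $U_R$ satisfies
$\|\nabla\mathcal L(u)\|\le C\Delta$ and
\[
\|z-\bar z\|\ge c\,\|\nabla(\Tr S)(0)\|-C\Delta .
\]
\item Let $r\le\min(R,c)$ and $\Delta\le cr$. The corrected objective
$L+\Tr S(u)/(2\sigma^2)$ attains its minimum over $U_r$ in the interior, and
all its critical points in $U_r$ lie within $C\Delta$ of $\bar z$.
\end{enumerate}
\end{corollary}

By item 1, the contribution $\tau^2M$ to the remainder in
Theorem~\ref{thm:main} is a true bias whenever
$\|\nabla(\Tr S)(0)\|\asymp\tau^2M\gg\Delta$. Item 2 requires $\tau^2M$ to be
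bounded, but not to be small.

\subsection{Collapse to the no-blur solution}

Let $A(\theta)x=h_\theta\star x$ be a periodic convolution, let $\M$ be affine,
and let $q=\operatorname{dist}(\cdot,\M)^2/(2\tau^2)$. Then
\[
\mathcal L(u)=\tfrac12\|f(u)-\bar y\|^2-\tfrac12\tau^2N\,\|h_\theta\|_2^2
+O(\tau^2d).
\]
The noise therefore rewards kernels of large $\ell^2$ norm. On the simplex,
this norm is largest at the Dirac masses. In the following model, the
transition can be located exactly for every ratio $\sigma/\tau$.

\begin{proposition}[An exact critical noise level]\label{prop:collapse}
Let $h_\theta=(1-\theta)\delta+\theta\mathbf 1/N$ for $\theta\in[0,1]$, and let
$\bar\theta\in(0,1)$. Let $x^\circ=\bar x$ have zero mean and unit norm, and
let $q=\|\cdot-\bar x\|^2/(2\tau^2)$. Put $a_y=\langle y,\bar x\rangle$, and
let $Z$ be the squared distance from $y$ to
$\operatorname{span}(\bar x,\mathbf 1)$. If $a_y>0$, then $L$ has exactly one
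local minimizer on $\R^N\times[0,1]$, and its kernel is $\delta$ if and only if
\begin{equation}\label{eq:collapse}
\tau^2Z\ge(1-a_y)(\sigma^2+a_y\tau^2).
\end{equation}
Suppose that $b\sim\mathcal N(0,\sigma^2\Id)$, $N\to\infty$, $\sigma\to0$,
$\tau^2N\to\chi\in(0,\infty)$ and $\sigma^2N\to\nu\in(0,\infty]$. If
$\chi<\bar\theta$, the probability of \eqref{eq:collapse} tends to $0$. If
$\chi>\bar\theta$, it tends to $0$ for $\nu<\nu_c$ and to $1$ for $\nu>\nu_c$,
where
\[
\nu_c=\frac{\chi\,\bar\theta(1-\bar\theta)}{\chi-\bar\theta}.
\]
\end{proposition}

This model is a regular valley with $K=2$, $R=1$ and $M=N$. Hence the smallness
of $\tau^2M$ cannot be removed from \eqref{eq:window}.

\begin{remark}[Connection to marginalization]
That optimizing over many nuisance variables creates a bias goes back to Neyman
and Scott \cite{ns}. Marginalizing the image is the known remedy in
deconvolution \cite{levin,wipf}, and a log-determinant penalty is used in
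\cite{de} to exclude the no-blur minimum. Our correction is the first-order
term of $\frac12\log\det(\Id+S/\sigma^2)$, so the idea is theirs. We add a
finite-sample description of the landscape for non-quadratic potentials on
curved manifolds.
\end{remark}

\subsection{The remaining thresholds}

\begin{proposition}[Optimality]\label{prop:sharp}
In (i) and (ii), let $b\sim\mathcal N(0,\sigma^2\Id)$. The problems in (ii) and
(iii) have regular valleys, $x^\circ=\bar x$, $k=1$, $R=1$, and an absolute
constant $K$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass}, every estimator has mean squared error
at least $c\min(R^2,\sigma^2k)$ for some ground truth $\Psi(u,0)$ with
$\|u\|\le R$.
\item[(ii)] For every $M=m+2$ and all $\sigma,\tau$ with
$4\sigma/\tau<\tau\sqrt m\le1/10$, there is a problem for which, with
probability at least $1-Ce^{-cm}$, $L$ has two distinct local minimizers within
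$11\tau\sqrt m$ of $\bar z$.
\item[(iii)] For all $\sigma\le\tau/9$, there is a problem for which
$L(\cdot;\bar y)$ has a local minimizer other than $\bar z$ within
$11\sigma/\tau$ of $\bar z$.
\end{enumerate}
\end{proposition}

Part (i) shows that no method can improve the upper bound on $\sigma$ in
\eqref{eq:window}. Part (ii) shows that the lower bound is needed for
uniqueness, although existence (item 1 of Theorem~\ref{thm:main}) holds without
it. Part (iii) shows that the radius $\sigma/\tau$ is optimal.

\section{Conclusion}

Under the transversality conditions \eqref{eq:three}, local MAP recovery holds
throughout the window \eqref{eq:window}, including for images off the manifold.
Over the class of problems considered, this window is optimal up to constants.
For narrow priors, the loss of the basin is governed by an explicit trace term
that can be canceled.

The guarantees remain local. The constant $K$ includes the conditioning of the
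potential across the manifold, and we have not estimated it for trained
networks. The lower bound on $\sigma$ is a worst-case requirement, which
particular operator families may not need.

\appendix
\section{Proofs}

We first record a standard chaining bound.

\begin{lemma}\label{lem:chain}
Let $(X_p)$ be a continuous process indexed by a compact subset of the ball of
radius $2$ in $\R^m$. Suppose that, for all $t>0$, each of $|X_p|$ and
$|X_p-X_{p'}|/\|p-p'\|$ exceeds $a\sqrt t+a't$ with probability at most
$2e^{-t}$. Then, for $t\ge1$, with probability at least $1-e^{-t}$,
\[
\sup_p|X_p|\lesssim a\sqrt{m+t}+a'(m+t).
\]
\end{lemma}

\begin{proof}
For $j\ge0$, take a $2^{-j}$-net with at most $(5\cdot2^j)^m$ points. For
$j\ge1$, link each of its points to a nearest point of the previous net. Apply
the hypothesis with $t_j=4(j+1)(m+t)$ to the points of level $0$ and to the
links of level $j$. The failure probabilities sum to at most $e^{-t}$. Outside
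these events, $\sup_p|X_p|\le\sum_j2^{1-j}(a\sqrt{t_j}+a't_j)$.
\end{proof}

Let $b'\in\R^M$ be centered Gaussian with covariance at most $\varsigma^2\Id$,
and assume $\|D^3f\|\le K$. Apply the lemma to $\langle b',Df(u)v\rangle$ and
$\langle b',D^2f(u)[v,v]\rangle$, indexed by $\|u\|\le R$, $\|v\|\le1$.
Together with Gaussian concentration of the norm, this gives
\begin{equation}\label{eq:gauss}
[b']\lesssim\varsigma\sqrt{k+t},\qquad\|b'\|\lesssim\varsigma\sqrt{M+t}
\qquad\text{with probability at least }1-3e^{-t}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:ex}}

Let $Q_0$ denote $q_0-q_0(\bar x)$ in the coordinates $(s,n)$. Then $Q_0(s,0)=0$
and $\nabla Q_0(s,0)=0$. The Hessian $\nabla^2Q_0(0)=\nabla^2q_0(\bar x)$
reduces to its $nn$ block, which is positive definite.

(i) Choose $\tau$ such that this block is at least $2\tau^{-2}\Id$, and use the
continuity of $\nabla^2Q_0$.

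(ii) Differentiating $\nabla Q_0(s,0)=0$ in $s$ shows that $\nabla^2_{sn}Q_0$,
$\nabla^2_{ss}Q_0$ and $\nabla_n\nabla^2_{ss}Q_0$ vanish at $n=0$. So, for a
constant $C_0$ depending on $q_0$, we have
$\|\nabla^2_{sn}Q_0\|\le C_0\|n\|$ and $\|\nabla^2_{ss}Q_0\|\le C_0\|n\|^2$.
Choose $c_0$ and $R$ with $\nabla^2_{nn}Q_0\succeq3c_0^{-2}\Id$ on $W_R$.
Young's inequality gives
\[
\nabla^2Q_0[v,v]\ge2c_0^{-2}\|v_n\|^2-C_0'\|n\|^2\|v_s\|^2 .
\]
Dividing by $\tau_0^2$ gives \eqref{eq:V1} for $K$ large, with a spare term
$\tau^{-2}\|v_n\|^2$. For small $\tau_0$, this term absorbs the normal part of
the Hessian of $q_1$, and the tangential part goes into $\omega$. The other
bounds are immediate.

(iii) For $x$ near $\bar x$, the function $x'\mapsto\|x-x'\|^2$ has a unique,
nondegenerate minimizer on $\M$. The Morse lemma with parameters and a cutoff
show that the smoothed density is a constant multiple of
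\[
e^{-\operatorname{dist}(x,\M)^2/(2\tau_0^2)}
\Bigl(\int_{\R^d}e^{-\|\xi\|^2/2}a(x,\tau_0\xi)\,d\xi+\varrho_{\tau_0}(x)\Bigr).
\]
Here $a$ is smooth and compactly supported in its second variable,
$a(x,0)>0$, and $\varrho_{\tau_0}$ is exponentially small in $\mathcal C^2$. The
parenthesis is thus bounded in $\mathcal C^2$ and bounded away from zero,
uniformly for small $\tau_0$. Take logarithms. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put
\[
\lambda=\sigma^2/\tau^2,\qquad\kappa=\min(1,\lambda),\qquad
\|v\|_*^2=\kappa\|v_u\|^2+\lambda\|v_n\|^2\ge\kappa\|v\|^2 .
\]
The implicit constants below, and $c_1,c_2,c_3,C_1$, do not depend on the
constant $c$ of the statement, which is chosen small at the end.

\paragraph{Reduction}
If $\lambda>1$, replace $(b,n^\circ)$ by $(b+A(\bar\theta)n^\circ,0)$. This
leaves $y$ unchanged, moves $z^\circ$ by at most $\varepsilon$, and increases
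the right side of \eqref{eq:eps} by at most a constant factor. If
$\lambda\le1$, note that $[b]\le K\|b\|\le K\sqrt\lambda\,\varepsilon$. Since
$\sigma^2/\kappa\le\sigma^2+\tau^2$, in both cases
\begin{equation}\label{eq:small}
[b]\lesssim\sqrt\kappa\,\varepsilon,\quad
\|b\|\lesssim\sqrt\lambda\,\varepsilon,\quad
\lambda\|n^\circ\|^2\le\kappa\varepsilon^2,\quad
\sigma^2\gamma\le\kappa\varepsilon,\quad
\sigma^2\omega\le c\kappa .
\end{equation}
Let $F(w)=f(u)+A(\theta)n$, $w^\circ=(0,n^\circ)$ and $G=F-F(w^\circ)$. Up to
an additive constant, $\sigma^2L\circ\Psi$ equals
\[
\Lambda(w)=\tfrac12\|G(w)\|^2-\langle b,G(w)\rangle+\sigma^2Q(s,n).
\]
Since $r\le c$, on $W_r$ we have $\|D\Psi-\Id\|\le\frac12$,
$\|D^2F\|\lesssim1$, and
\begin{equation}\label{eq:inj}
\|f(u)-f(0)\|\ge\frac{\|u\|}{2K},\qquad
\|DF(w)v\|\ge\frac{\|v_u\|}{2K}-K\|v_n\|.
\end{equation}
The second inequality implies
\begin{equation}\label{eq:coer}
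\|DF(w)v\|^2+\lambda\|v_n\|^2\gtrsim\|v\|_*^2 .
\end{equation}

\paragraph{Existence}
Let $E(w)^2=\|G(w)\|^2+\|w\|_*^2$. By \eqref{eq:V1}, \eqref{eq:V2} and Taylor's
formula in $n$,
\[
\tfrac{\lambda}{2}\|n\|^2-2\sqrt\kappa\,\varepsilon E\ \le\ \sigma^2Q\ \le\
\tfrac{K\lambda}{2}\|n\|^2+2\sqrt\kappa\,\varepsilon E .
\]
Next, $|\langle b,G\rangle|\lesssim\sqrt\kappa\,\varepsilon E$. For
$\lambda\le1$ this is the Cauchy--Schwarz inequality. For $\lambda>1$ we have
$n^\circ=0$, and $|\langle b,G\rangle|\le[b]\|u\|+K\|b\|\|n\|$. Finally,
\eqref{eq:inj} gives $\|u\|\lesssim\|G\|+\|n\|+\|n^\circ\|$, hence
$E^2\lesssim\|G\|^2+\lambda\|n\|^2+\kappa\varepsilon^2$. By Young's inequality,
\begin{equation}\label{eq:energy}
c_1E^2-C\kappa\varepsilon^2\le\Lambda\le C(E^2+\kappa\varepsilon^2)
\qquad\text{on }W_r .
\end{equation}
Let $\hat w=(\hat u,\hat n)$ minimize $\Lambda$ over $W_r$. As
$E(w^\circ)^2\le\kappa\varepsilon^2$, comparison with $w^\circ$ gives
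\begin{equation}\label{eq:apriori}
\|G(\hat w)\|+\|\hat w\|_*\lesssim\sqrt\kappa\,\varepsilon .
\end{equation}
Thus $\|\hat w\|\lesssim\varepsilon$, which proves item 1. For small $c$ we
also have $\|\hat z-\bar z\|\le r/100$.

\paragraph{Convexity along rays}
From now on $\varepsilon\le r\le c\sqrt\kappa$. Let
$\rho=F(\hat w)-y=G(\hat w)-b$. We have
\[
D^2F(w)[v,v']=D^2f[v_u,v'_u]+DA[v_\theta]v'_n+DA[v'_\theta]v_n
+D^2A[v_\theta,v'_\theta]n .
\]
Pair this with $G(\hat w)$ using \eqref{eq:apriori}. Pair it with $b$ using
$[b]$ for the first term and $\|b\|$ for the others. By \eqref{eq:small}, for
all $w\in W_r$ and all $v,v'$,
\begin{equation}\label{eq:res}
|\langle\rho,D^2F(w)[v,v']\rangle|\lesssim\frac{\varepsilon}{\sqrt\kappa}
\bigl(\|v\|_*+\sqrt\lambda\,\|n\|\|v\|\bigr)\|v'\|_* .
\end{equation}
Now take the particular direction $v=w-\hat w$, for which $\|v\|\le3r$. Since
$n=\hat n+v_n$,
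\begin{equation}\label{eq:key}
\sqrt\lambda\,\|n\|\|v\|\le\bigl(\|\hat w\|_*+\|v\|_*\bigr)\|v\|
\lesssim r\|v\|_* .
\end{equation}
Write
\[
\nabla^2\Lambda(w)[v,v]=\|DF(w)v\|^2
+\langle F(w)-F(\hat w),D^2F(w)[v,v]\rangle
+\langle\rho,D^2F(w)[v,v]\rangle+\sigma^2\nabla^2Q[v,v].
\]
We bound the last three terms in turn.
\begin{itemize}
\item Since $\|F(w)-F(\hat w)\|\le\|DF(w)v\|+C\|v\|^2$, the second term is at
least $-\frac12\|DF(w)v\|^2-C\|v\|^4$. Moreover
$\|v\|^4\le9r^2\kappa^{-1}\|v\|_*^2\le9c^2\|v\|_*^2$.
\item By \eqref{eq:res} and \eqref{eq:key}, the third term is at least
$-Cc\|v\|_*^2$.
\item By \eqref{eq:V1}, \eqref{eq:small} and \eqref{eq:key}, the fourth term is
at least $\lambda\|v_n\|^2-(Cr^2+c)\|v\|_*^2$.
\end{itemize}
With \eqref{eq:coer} and $c$ small, we obtain
$\nabla^2\Lambda(w)[v,v]\ge c_2\|v\|_*^2$.

Apply this at the points $\hat w+tv$, $0<t\le1$, and divide by $t^2$. The
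function $t\mapsto\Lambda(\hat w+tv)$ has second derivative at least
$c_2\|v\|_*^2$ on $(0,1]$, and also at $0$ by continuity. Its first derivative
vanishes at $0$. Setting $e(w)=\Lambda(w)-\Lambda(\hat w)$, we deduce
\begin{equation}\label{eq:star}
\langle\nabla\Lambda(w),v\rangle\ge e(w)\ge\tfrac{c_2}{2}\|v\|_*^2,\qquad
\nabla^2\Lambda(\hat w)\succeq c_2\kappa\,\Id .
\end{equation}
So $\hat w$ is the only critical point in $W_r$. At a critical point, the
Hessians of $\Lambda$ and $\sigma^2L$ are congruent through $D\Psi$, which
gives the bound on $\nabla^2L$. The condition $\varepsilon<cr$ is open in $b$,
so the implicit function theorem completes item 2.

\paragraph{A lower bound on the gradient}
Let $g=\sigma^2\nabla L(z;y)$, so that $\nabla\Lambda(w)=D\Psi(w)^Tg$. By
\eqref{eq:star}, $e\lesssim\|g\|\|v\|\lesssim\|g\|\sqrt{e/\kappa}$, that is,
$\|g\|^2\gtrsim\kappa e$.

A better bound holds at high levels. By \eqref{eq:energy},
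$e(w)\le C_1(r^2+\lambda\|n\|^2)$. Since $F$ is affine in $n$, the function
$\Lambda(u,\cdot)$ is $\lambda$-strongly convex. Therefore
\[
\frac{\|\nabla_n\Lambda(w)\|^2}{2\lambda}\ge e(u,n)-e(u,0)\ge e(w)-C_1r^2 .
\]
Hence $\|g\|\ge\psi(e)$ on $W_r$, where $\psi$ is the nondecreasing function
\[
\psi(e)=c_3\sqrt{\kappa e}\ \ \text{if }e<2C_1r^2,\qquad
\psi(e)=c_3\sqrt{\lambda e}\ \ \text{otherwise}.
\]
As $e\le C_1(1+\lambda)r^2$ on $W_r$,
\begin{equation}\label{eq:length}
\int_0^{\max_{W_r}e}\frac{dt}{\psi(t)}\lesssim
\frac{r}{\sqrt\kappa}+r\sqrt{\frac{1+\lambda}{\lambda}}\lesssim c .
\end{equation}
Finally, $z-\hat z=D\Psi(w)v+O(\|v\|^2)$ and $\|v\|\le2\|z-\hat z\|$. So
\eqref{eq:star} also gives
\begin{equation}\label{eq:angle}
\langle g,z-\hat z\rangle\ge-C\|g\|\|z-\hat z\|^2 .
\end{equation}

\paragraph{Gradient descent}
We combine \eqref{eq:angle} with \L ojasiewicz's length argument in its
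discrete form \cite{ama}. Put $a=\alpha/\sigma^2$ and $d_j=\|z_j-\hat z\|$, and
let $g_j,e_j$ be the values of $g,e$ at $z_j$. Since $d_0\le0.11r$, the closed
ball $\mathcal B$ of center $\hat z$ and radius $4d_0$ lies within $r/2$ of
$\bar z$, hence in $U_r$.

Suppose that $d_i\le2d_0$ for all $i\le j$. The step size ensures
$\|z_{i+1}-z_i\|\le d_i$, so $z_{i+1}\in\mathcal B$. The descent lemma on
$\mathcal B$ gives $e_i-e_{i+1}\ge\frac a2\|g_i\|^2$ and $2ae_0\le d_0^2$. Using
$\|g_i\|\ge\psi(e_i)$ and \eqref{eq:length}, we obtain
\[
\sum_{i\le j}a\|g_i\|\le2\sum_{i\le j}\int_{e_{i+1}}^{e_i}\frac{dt}{\psi(t)}
\lesssim c,\qquad\sum_{i\le j}a^2\|g_i\|^2\le d_0^2 .
\]
By \eqref{eq:angle}, $d_{i+1}^2\le(1+Ca\|g_i\|)d_i^2+a^2\|g_i\|^2$. Thus
$d_{j+1}^2\le2\exp(Cc)\,d_0^2\le4d_0^2$, which closes the induction.
Consequently $e_{j+1}\le(1-\frac12c_3^2a\kappa)e_j$ for all $j$, and
$a\kappa\ge\alpha/(\sigma^2+\tau^2)$. The iterates converge by \eqref{eq:star}.
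This proves item 3.

\paragraph{Expansion}
Let $B=DF(0)=(A(\bar\theta)\ \ J)$, $\bar Q=\nabla^2Q(0)$ and
$\mathcal H=B^TB+\sigma^2\bar Q=\sigma^2\bar H$. By \eqref{eq:V1} and
\eqref{eq:coer},
\begin{equation}\label{eq:H}
\mathcal H[v,v]\gtrsim\|Bv\|^2+\|v\|_*^2 .
\end{equation}
Let $\zeta=\hat w-\Jac(y-\bar y)$. Stationarity reads
$DF(\hat w)^T\rho+\sigma^2\nabla Q(\hat w)=0$, so
\[
\mathcal H\zeta=B^T\bigl(\bar y+B\hat w-F(\hat w)\bigr)
-\bigl(DF(\hat w)-B\bigr)^T\rho
-\sigma^2\bigl(\nabla Q(\hat w)-\bar Q\hat w\bigr).
\]
Take the scalar product with $\zeta$. The first term contributes
$O(\varepsilon^2\|B\zeta\|)$. The second contributes
\[
-\int_0^1\langle\rho,D^2F(t\hat w)[\hat w,\zeta]\rangle\,dt
=O(\varepsilon^2\|\zeta\|_*),
\]
by \eqref{eq:res} and \eqref{eq:apriori}. For the third, $\nabla Q(s,0)=0$
implies that $\nabla^2Q(s,0)$ reduces to its block
$H(s)=\nabla^2_{nn}Q(s,0)$. The bound on $D^3Q$ then yields
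\[
\|\nabla_sQ\|\lesssim\tau^{-2}\|n\|^2,\qquad
\|\nabla_nQ-H(0)n\|\lesssim\tau^{-2}\|w\|\|n\| .
\]
So the third term contributes
$O(\lambda\|\hat n\|^2\|\zeta\|+\lambda\|\hat w\|\|\hat n\|\|\zeta_n\|)
=O(\varepsilon^2\|\zeta\|_*)$. By \eqref{eq:H},
$\sqrt\kappa\|\zeta\|\le\|\zeta\|_*\lesssim\varepsilon^2$. Since
$\hat z-\bar z=\hat w+O(\varepsilon^2)$, item 4 follows. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

The bound $\varepsilon\lesssim\eta$ follows from \eqref{eq:gauss}. Apply
Theorem~\ref{thm:main} with the largest $r$ allowed in items 2--4, taking the
constant $c$ of the corollary small enough. By \eqref{eq:H},
$\|\Jac\|=\|\mathcal H^{-1}B^T\|\lesssim\kappa^{-1/2}$. The $\theta$ component
of $\Jac\,b$ is thus a Gaussian vector in $\R^P$ with covariance at most
$C(\sigma+\tau)^2\Id$. Its norm is $O((\sigma+\tau)\sqrt{P+t})$ with
probability at least $1-e^{-t}$, and item 4 gives \eqref{eq:theta}. \qed

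\subsection{Proof of Theorem~\ref{thm:eff} and Corollary~\ref{cor:eff}}

\paragraph{The event}
Write $b=\sigma\xi$, $\lambda=\sigma^2/\tau^2\ge1$ and
$b'=A(\bar\theta)(x^\circ-\bar x)$. By \eqref{eq:gauss}, with probability at
least $1-6e^{-t}$,
\[
[b]+[b']\lesssim\sigma\sqrt{k+t},\qquad\|b\|\lesssim\sqrt\lambda,\qquad
\|b'\|\lesssim1 .
\]
Since $\|H^{-1}\|\le\tau^2$ and $\|DH\|,\|D^2H\|\le K\tau^{-2}$, the first two
derivatives of $S$ have norm $O(\tau^2)$. The Hanson--Wright inequality
\cite[Theorem 6.2.1]{versh} states that, for a fixed matrix $X$,
$|\xi^TX\xi-\Tr X|\le C(\|X\|_F\sqrt t+\|X\|t)$ with probability at least
$1-2e^{-t}$. We apply Lemma~\ref{lem:chain} with $a=C\tau^2\sqrt M$ and
$a'=C\tau^2$, and use $k+t\le2M$. With probability at least $1-e^{-t}$,
\begin{equation}\label{eq:chaos}
\sup_{\|u\|\le R,\ \|v\|\le1}
|\xi^T\partial_vS(u)\xi-\Tr\partial_vS(u)|
\lesssim\tau^2\sqrt{M(k+t)}\lesssim\sigma\sqrt{k+t},
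\end{equation}
where now $v\in\R^k$. We work on the intersection of these events.

\paragraph{Elimination of the normal variable}
Let $G_0(u)=f(u)-\bar y-b'$, so that $\|G_0\|\lesssim1$. Up to a constant, the
objective is $\frac12\|G_0(u)+A_\perp n-b\|^2+\sigma^2Q$. It is
$\lambda$-strongly convex in $n$, and its gradient in $n$ at $n=0$ is
$O(\sqrt\lambda)$. Its minimizer over $\|n\|\le R$ therefore satisfies
$\|n(u)\|\lesssim\lambda^{-1/2}$. This minimizer is interior, is the only
critical point, and is $\mathcal C^1$ in $u$. At $n=n(u)$, stationarity gives
\[
\sigma^2Hn=A_\perp^Tb-A_\perp^T(G_0+A_\perp n)+O(\lambda\|n\|^2)
=A_\perp^Tb+O(1).
\]
Hence $n(u)=n_1+O(\lambda^{-1})$, where $n_1=\sigma^{-1}H^{-1}A_\perp^T\xi$.

\paragraph{Gradient of the profile}
Let $\|v\|\le1$. Since $n=n(u)$ is stationary,
\[
\partial_vp_y=\langle G_0+A_\perp n-b,\ \partial_vf+(\partial_vA_\perp)n\rangle
+\sigma^2\partial_vQ .
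\]
By the bound on $D^4Q$, the last term equals
$\frac{\sigma^2}{2}\langle(\partial_vH)n,n\rangle+O(\lambda\|n\|^3)$. Thus
\[
\partial_vp_y=\langle f-\bar y,\partial_vf\rangle
-\langle b,(\partial_vA_\perp)n\rangle
+\tfrac{\sigma^2}{2}\langle(\partial_vH)n,n\rangle
+O\bigl([b]+[b']+\lambda^{-1/2}\bigr).
\]
Replacing $n$ by $n_1$ changes the right side by $O(\lambda^{-1/2})$. On the
other hand, differentiating $S=A_\perp H^{-1}A_\perp^T$ gives
\[
-\langle b,(\partial_vA_\perp)n_1\rangle
+\tfrac{\sigma^2}{2}\langle(\partial_vH)n_1,n_1\rangle
=-\tfrac12\,\xi^T(\partial_vS)\,\xi .
\]
Theorem~\ref{thm:eff} now follows from \eqref{eq:chaos}.

\paragraph{Proof of the corollary}
A critical point of $L$ has $n=n(u)$ and $\nabla p_y(u)=0$, so
$\|\nabla\mathcal L(u)\|\lesssim\Delta$. The gradient of $\mathcal L$ is
Lipschitz with constant $O(1+\tau^2M)=O(1)$, and
$\nabla\mathcal L(0)=-\frac12\nabla(\Tr S)(0)$. Since
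$\|z-\bar z\|\ge\|u\|$, item 1 follows.

The correction does not depend on $n$, so the corrected profile is
$\tilde p=p_y+\frac12\Tr S$, with the same $n(u)$. For $\|u\|\le r\le c$,
\[
\langle\nabla\tilde p(u),u\rangle\ge\langle f(u)-f(0),Df(u)u\rangle-C\Delta\|u\|
\ge\frac{\|u\|^2}{2K^2}-C\Delta\|u\|.
\]
This is positive for $\|u\|=r$, and it forces $\|u\|\lesssim\Delta$ at a
critical point. As $\|n(u)\|\lesssim\Delta$, item 2 follows. \qed

\subsection{Proof of Propositions~\ref{prop:collapse} and~\ref{prop:sharp}}

All the examples use $q=\|\cdot-\bar x\|^2/(2\tau^2)$ and $\M=\{\bar x\}$. Then
$L$ is strongly convex in $x$, and its local minimizers correspond to those of
\[
\ell(\theta)=\min_xL(x,\theta;y)=\tfrac12\,(y-A(\theta)\bar x)^T
\bigl(\sigma^2\Id+\tau^2A(\theta)A(\theta)^T\bigr)^{-1}(y-A(\theta)\bar x).
\]

\paragraph{Proposition~\ref{prop:collapse}}
The operator fixes constant images and multiplies zero-mean images by
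$a=1-\theta$. Up to a constant,
\[
\ell=\frac{(a-a_y)^2+Z}{2(\sigma^2+a^2\tau^2)} .
\]
Its derivative in $a$ has the sign of $(a-a_y)(\sigma^2+aa_y\tau^2)-a\tau^2Z$.
For $a_y>0$, this is a convex quadratic in $a$ that is negative at $0$, so it
has exactly one positive root. Thus $\ell$ has one local minimizer on $[0,1]$.
It is $a=1$ exactly when the quadratic is nonpositive at $1$, which is
\eqref{eq:collapse}.

For Gaussian noise, $Z/\sigma^2$ is chi-squared with $N-2$ degrees of freedom,
and $a_y\to1-\bar\theta$ in probability. After division by $\sigma^2$, the two
sides of \eqref{eq:collapse} converge in probability to $\chi$ and to
$\bar\theta\bigl(1+(1-\bar\theta)\chi/\nu\bigr)$. Comparing these limits gives
the claim.

\paragraph{Proposition~\ref{prop:sharp}(i)}
We use Assouad's argument \cite[Chapter 2]{tsy}. Draw $u$ uniformly from
$\{\pm\beta\}^k$, where $\beta=\min(\sigma/K,R/\sqrt k)$. Flipping one sign
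moves the mean $f(u)$ of $y$ by at most $2\sigma$. Even given the other signs,
any test of this sign errs with probability at least
$\mathbb P(\mathcal N(0,1)>1)>0.15$. An estimate with the wrong sign has
squared error at least $\beta^2$ in that coordinate. Since $u$ is an orthogonal
projection of $z-\bar z$, the average risk is at least $0.15\,k\beta^2$.

\paragraph{Proposition~\ref{prop:sharp}(ii)}
Let $O_\theta$ be the plane rotation of angle $\theta$. Take
$A(\theta)=\diag(O_\theta,\theta\,\Id_m)$, $\bar x=(1,0,\dots,0)$ and
$\bar\theta=0$. Write $b=(b_1,b_2,\tilde b)$, $\lambda=\sigma^2/\tau^2$ and
$\beta=\tau\sqrt m$, so that $4\sqrt\lambda<\beta\le1/10$. Then
\[
\ell(\theta)-\ell(0)=\frac{(1+b_1)(1-\cos\theta)-b_2\sin\theta}{\sigma^2+\tau^2}
-\frac{\|\tilde b\|^2}{2\sigma^2}\,\frac{\theta^2}{\lambda+\theta^2}.
\]
With probability at least $1-Ce^{-cm}$, we have
$|b_1|,|b_2|\le\sigma\sqrt m=\sqrt\lambda\beta$ and
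$m/2\le\|\tilde b\|^2/\sigma^2\le2m$. At $\theta=\pm\sqrt\lambda$, the
difference is then at most $2m\lambda/\beta^2-m/8<0$. At $\theta=\pm10\beta$,
we use $1-\cos\theta\ge0.4\,\theta^2$ on $[-1,1]$ to bound it below by
$(20\beta^2-10\beta^2)/(2\tau^2)-m=4m>0$. So $\ell$ has a local minimizer in
each of $(-10\beta,0)$ and $(0,10\beta)$, with value below
$\ell(0)\le\|b\|^2/(2\sigma^2)\le2m$. The corresponding images have
$q(x)\le2m$, that is, $\|x-\bar x\|\le2\beta$. Both pairs lie within $11\beta$
of $\bar z$.

\paragraph{Proposition~\ref{prop:sharp}(iii)}
Let $\theta_0=6\sqrt\lambda$ and $\varphi(\theta)=\theta(\theta-\theta_0)$.
Take $A(\theta)=\diag(O_\theta,\varphi(\theta))$, $\bar x=(1,0,1)$ and
$\bar\theta=0$. For $y=\bar y$,
\[
\tau^2\ell(\theta)=\frac{1-\cos\theta}{1+\lambda}
+\frac{\varphi(\theta)^2}{2(\lambda+\varphi(\theta)^2)} .
\]
At $\theta_0$ this is at most $18\lambda$. At $\theta_0/2$ and $3\theta_0/2$ we
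have $|\varphi|\ge9\lambda$. Since $\lambda\le1/81$, the value there is at least
$81\lambda/4>18\lambda$. Hence $\ell$ has a local minimizer in
$(3\sqrt\lambda,9\sqrt\lambda)$ with $\tau^2\ell\le18\lambda$. Its image
satisfies $\|x-\bar x\|\le6\sqrt\lambda$, so the pair lies within
$11\sqrt\lambda$ of $\bar z$. \qed

\begin{thebibliography}{99}
\bibitem{ama} P.-A. Absil, R. Mahony and B. Andrews, \emph{Convergence of the
iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16
(2005), pp.~531--547.
\bibitem{benichoux} A. Benichoux, E. Vincent and R. Gribonval, \emph{A
fundamental pitfall in blind deconvolution with sparse and shift-invariant
priors}, ICASSP, 2013, pp.~6108--6112.
\bibitem{cly} J. Chen, R. Li and Z. Yao, \emph{Estimation of Riemannian
quantities from noisy data via density derivatives}, arXiv:2603.27171, 2026.
\bibitem{cfwy} Y. Chen, J. Fan, B. Wang and Y. Yan, \emph{Convex and nonconvex
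optimization are both minimax-optimal for noisy blind deconvolution under
random designs}, arXiv:2008.01724, 2020.
\bibitem{de} J. T. Dworaczyk and M. I. Espa\~nol, \emph{Marginalization-based
regularization for separable nonlinear least squares problems with applications
to semi-blind deblurring}, arXiv:2611.04846, 2026.
\bibitem{hand} P. Hand and B. Joshi, \emph{Global guarantees for blind
demodulation with generative priors}, arXiv:1905.12576, 2019.
\bibitem{jin} P. Jin, N. Li and Q. Li, \emph{Measurement geometry and design
for trustworthy generative inverse problems}, arXiv:2606.02309, 2026.
\bibitem{levin} A. Levin, Y. Weiss, F. Durand and W. T. Freeman,
\emph{Understanding and evaluating blind deconvolution algorithms}, CVPR, 2009,
pp.~1964--1971.
\bibitem{lshh} X. Li, Z. Shen, Y.-P. Hsieh and N. He, \emph{When scores learn
geometry: rate separations under the manifold hypothesis}, arXiv:2509.24912,
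2025.
\bibitem{liang} W. Liang, C. Wen and J. Lu, \emph{The prior-force family of
implicit denoiser priors and its decisions in linear inverse problems},
arXiv:2611.00183, 2026.
\bibitem{ns} J. Neyman and E. L. Scott, \emph{Consistent estimates based on
partially consistent observations}, Econometrica, 16 (1948), pp.~1--32.
\bibitem{npw} M.-H. Nguyen, E. Pauwels and P. Weiss, \emph{A Morse--Bott
framework for blind inverse problems: local recovery guarantees and the failure
of the MAP}, arXiv:2508.02923, 2025.
\bibitem{spokoiny} V. Spokoiny, \emph{Estimation and inference in
error-in-operator model}, arXiv:2504.11834, 2025.
\bibitem{tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation},
Springer, 2009.
\bibitem{versh} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge
University Press, 2018.
\bibitem{wipf} D. Wipf and H. Zhang, \emph{Revisiting Bayesian blind
deconvolution}, arXiv:1305.2362, 2013.
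\end{thebibliography}

\end{document}
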